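# Sparse Estimation of Large Spatio-temporal Autoregressions without an Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an autoregression for $N$ locations and $T$ periods whose spatial and temporal coefficient matrices are unknown and sparse. Reuvers and Wijler (2021) bound the error of a penalized Yule–Walker estimator under a restricted eigenvalue condition. We show that no model in their class satisfies this condition, and that their estimator can miss every spatial interaction. We then construct an estimator whose prediction error obeys an oracle inequality with no identification condition, under strong mixing and slightly more than four moments. With $s$ coefficients per equation, the squared Frobenius error of the reduced form is of order $Ns\log(N/s)/T$ for unstructured sparsity, and $Ns/T$ for bands or unknown diagonals. Both rates are minimax. The coefficients of each equation identified by its sparsity are also estimated consistently, at a rate governed by an identification constant. We prove that this constant stays bounded away from zero on nearest-neighbour grids.

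*JEL-Codes*: C33, C53, C55

## 1 Introduction

When a variable is recorded repeatedly at many locations, its value at one location typically responds to current and past values elsewhere. The traditional remedy for the resulting abundance of parameters is a spatial weight matrix fixed in advance. Gao et al. (2019), Ma et al. (2023) and Reuvers and Wijler (2021) instead learn the interactions from the data. Following Dou et al. (2016), they handle endogeneity through generalized Yule–Walker equations. These equations have many solutions, however, because any linear combination of structural equations is again a valid equation.

In this paper we give an estimation theory that allows for this degeneracy. The starting point is Theorem 2 of Reuvers and Wijler (2021), henceforth RW, which bounds the prediction and estimation errors of their SPLASH estimator. Numbered statements of RW refer to the arXiv version. We make four contributions. First, we show that the eigenvalue constant in their bound is always zero. A weaker condition cannot save the estimator, which is inconsistent on ordinary grids. Second, we propose a fix-point Yule–Walker (FPYW) estimator that satisfies an oracle inequality without any eigenvalue condition. It also satisfies a bound of the RW form, at a faster rate, and lets $N$ grow exponentially in a power of $T$ even under polynomial tails. Third, we give matching lower bounds and show that diagonal structure removes a logarithm from the minimax rate. Fourth, we verify the identification needed for the structural coefficients, both on grids and for generic diagonal patterns.

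Two neighbouring literatures are relevant. The first estimates vector autoregressions whose transition matrix is banded or approximately sparse (Guo et al., 2016; Wang and Tsay, 2023). The reduced form of our model is dense. Truncating its series expansion at accuracy $T^{-1/2}$ multiplies a bandwidth by order $\log T$, and under unstructured sparsity it can leave polynomially many entries per row. The second treats sparse instrumental variable regression (Gautier and Rose, 2011; Zhu, 2013). Its rates involve sensitivities or restricted eigenvalues, whereas our moment matrix always has sparse null vectors.

Apart from RW, the closest work is Gao et al. (2019). For bandwidth $k_0$ they obtain the rate $\sqrt{k_0}\max(T^{-1/2},N/T)$ per equation, and a root-$T$ rate with selected instruments, in both cases under rank conditions. Ma et al. (2023) combine bagging with a greedy support search. We know of no earlier minimax result for this model that dispenses with identification. Our method combines several known ideas: the fix-point iteration of Wold (1965), boosting (Bühlmann, 2006), medians of means (Nemirovsky and Yudin, 1983), and complexity weights (Barron et al., 1999). The new step is Lemma 3, in which stability of the spatial system does the work usually done by an eigenvalue condition.

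Section 2 presents the model and examines the RW bound. Section 3 defines the estimator and states its properties. Section 4 treats spatial grids, and Section 5 concludes. Proofs are in the appendices.

### Notation

We write $\|\cdot\|_p$ for vector $p$-norms and the induced matrix norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_\vdash=\max\{\|X\|_1,\|X\|_\infty\}\ge\|X\|_2$. Moment norms are $\|\cdot\|_{L^q}$. The vectors $e_i$ form the standard basis, $x_J$ is $x$ with the entries outside $J$ set to zero, and $u_+=\max(u,0)$. A matrix has bandwidth $k$ if its entries vanish for $|i-l|>k$. Throughout, $N,T\ge3$. Unless stated otherwise, the generic constant $C$ depends only on the constants in the assumptions and on the step size $\gamma$ of Section 3.

## 2 The Spatio-temporal Vector Autoregression

We observe $y_0,\dots,y_T\in\mathbb R^N$ from the stationary solution of
$$y_t=Ay_t+By_{t-1}+\epsilon_t,\qquad a_{ii}=0. \tag{1}$$

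**Assumption 1 (Stability).** $\|A\|_\vdash\le\delta$ and $\|B\|_\vdash\le\rho(1-\delta)$ for constants $\delta,\rho\in(0,1)$.

**Assumption 2 (Innovations).**

(a) The $\epsilon_t$ are covariance stationary martingale differences for their natural filtration $\mathcal F_t$. Their strong mixing coefficients $\alpha_j$ decay geometrically. The eigenvalues of $\Sigma_\epsilon=\mathbb E\epsilon_t\epsilon_t'$ lie between two positive constants.

(b) For some $d>4$, $\mu<\infty$ and $p\in\{1,2\}$, we have $\|u'\epsilon_t\|_{L^d}\le\mu\|u\|_p$ for all $u$ and $t$.

With $p=1$, part (b) only bounds the moments of single coordinates. These are then Assumptions 1–2 of RW, except that RW also admit $d=4$. We use $p=1$ for banded models. The case $p=2$ holds, for example, when $\epsilon_t$ is a linear transform, of bounded spectral norm, of independent centred variables with bounded $d$th moments. It lets us drop banding entirely. Unlike RW, we never require $\Sigma_\epsilon$ to be banded.

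Put $D=(I-A)^{-1}$ and $\Phi=DB$. Then $y_t=\Phi y_{t-1}+D\epsilon_t$, with $\|D\|_\vdash\le(1-\delta)^{-1}$ and $\|\Phi\|_\vdash\le\rho$. Let $\Sigma_j=\mathbb Ey_ty_{t-j}'$. Since $\Sigma_0=\sum_{j\ge0}\Phi^jD\Sigma_\epsilon D'(\Phi')^j$, its eigenvalues lie between constants $0<\sigma_-\le\sigma_+$. Hence $\|\hat\Phi-\Phi\|_F^2$ is, up to constants, the excess mean squared forecast error of $\hat\Phi$ on an independent copy of the process.

Let $c_i'$ be the $i$th row of $[A\ B]$, with support $S_i$. Note that $\|c_i\|_1<1$. Stack the $c_i$ in $c$ and put $|S|=\sum_i|S_i|$. The identity $\Phi=A\Phi+B$ is equivalent to the generalized Yule–Walker equations
$$Vc_i=\Sigma_1'e_i,\qquad V=[\Sigma_1'\ \ \Sigma_0]=\Sigma_0[\Phi'\ \ I]. \tag{2}$$

RW assume that $A$ and $B$ have bandwidth $k_0<\lfloor N/4\rfloor$. A *group* $g$ consists of the entries of $A$, or of $B$, that share a value of $|i-l|$. With $\mathcal G_S$ the set of nonzero groups, define
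$$P_\alpha(c)=(1-\alpha)\sum_g\sqrt{|g|}\,\|c_g\|_2+\alpha\|c\|_1,\qquad 
\bar\omega_\alpha=\max\Big\{(1-\alpha)\sum_{g\in\mathcal G_S}\sqrt{|g|},\ \alpha\sqrt{|S|}\Big\}.$$
Given estimates $\tilde\Sigma_0,\tilde\Sigma_1$, SPLASH is a pair $(\tilde A,\tilde B)$, stacked as $\tilde c$, that minimizes
$$\|\tilde\Sigma_1-\tilde A\tilde\Sigma_1-\tilde B\tilde\Sigma_0\|_F^2+\lambda P_\alpha(\tilde c)$$
over matrices of bandwidth $\lfloor N/4\rfloor$ with $\tilde a_{ii}=0$. For banded sample autocovariances, and the corresponding estimate $\tilde V$ of $V$, their Theorem 2 states that with high probability
$$\sum_i\|\tilde V(\tilde c_i-c_i)\|_2^2+\lambda P_\alpha(\tilde c-c)\le\frac{64\,\bar\omega_\alpha^2\lambda^2}{\phi_0^2}. \tag{3}$$
Here $\phi_0$ comes from their Assumption 4: $\|Vx\|_2\ge\phi_0\|x\|_2$ for every $x\in\mathbb R^{2N}$ with at most $N$ nonzero entries.

**Theorem 1 (Failure of the eigenvalue condition).** *Let Assumptions 1–2 hold, and let $A$ and $B$ have bandwidth $k_0$, where $1\le k_0<\lfloor N/4\rfloor$.*

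*(a) Assumption 4 of RW holds for no $\phi_0>0$.*

*(b) Suppose that $\|\tilde\Sigma_j-\Sigma_j\|_2\le\varepsilon$ for $j=0,1$, and that $\lambda\ge C(\varepsilon+\delta^{N/(4k_0)})^2$ with $C$ sufficiently large. If $\alpha=1$, then $\tilde a_{il}=0$ whenever $|i-l|\le k_0$. The same holds for $\alpha<1$ if $\sum_k\max_i|\Phi_{i,i+k}|\le1/2$, with $C$ depending also on $\alpha$ and $|\mathcal G_S|$.*

RW work on an event on which $\varepsilon\le C\lambda$. Part (b) therefore covers their penalties when $\lambda\to0$ and $k_0\log(1/\lambda)=o(N)$. In that regime SPLASH estimates every true spatial interaction as zero. The reason is that a spatial lag can be traded for temporal lags that give almost the same fit at a smaller penalty. This does not conflict with the simulations in RW, whose designs do not impose Assumption 1.

## 3 Sparse Estimation

### 3.1 The FPYW Estimator

By (2), row $i$ of $\Phi$ is a sparse combination of other rows of $\Phi$ and of basis vectors. If we replace those rows by estimates, their errors are passed on with weights $|a_{il}|$ that sum to less than one. Repeated refitting should therefore shrink the errors, whether or not $c_i$ is identified.

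For each unit $i$, choose a list $\mathcal J_i$ of candidate supports $J\subseteq\{1,\dots,2N\}\setminus\{i\}$. Examples are nested lists, such as bands of increasing width, and the list of all sets up to a given size. Fix an integer $q\ge1$, which determines the confidence level, and define
$$\kappa_i(J)=q(|J|+1)+\log\#\{J'\in\mathcal J_i:|J'|=|J|\},\qquad \bar\kappa=\max_{i,J}\kappa_i(J).$$
Note that $\sum_{J\in\mathcal J_i}e^{-\kappa_i(J)}\le1$.

The *$K$-median* of a series over a segment of $n$ dates is computed as follows. With $\ell=\lfloor n/(2K)\rfloor$, skip $\ell$ dates and average the next $\ell$. Do this $K$ times and take the median of the averages.

Start from the $N\times N$ matrix $F=0$, with rows $f_i'$, and run rounds $j=M,M-1,\dots,1$. Round $j$ uses the next two unused segments of $n_j=\lfloor T/(4j^2)\rfloor$ dates each; note that $2\sum_jn_j\le T$. For a vector $w$, the series
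$$(y_{it}-f_i'y_{t-1})(w'y_{t-1}) \tag{4}$$
measures the Yule–Walker residual in direction $w$. Each round updates all rows simultaneously in two steps.

*Step 1.* For $J\in\mathcal J_i$, let $L_{iJ}$ be spanned by $f_i$ and the columns of $[F'\ I]$ indexed by $J$. Compute an orthonormal basis by Gram–Schmidt. Multiply each basis vector $w$ by the $4q$-median of (4) over the first segment, and call the sum $\hat\pi_{iJ}$. Set $w_J=\hat\pi_{iJ}/\|\hat\pi_{iJ}\|_2$, with $0/0=0$.

*Step 2.* Let $K_J=\lceil4\kappa_i(J)\rceil$, and let $\hat\theta_J$ be the $K_J$-median of (4) over the second segment, with $w=w_J$. Put
$$\lambda_J=\lambda j(1+\|f_i\|_p)\sqrt{K_J}.$$
Choose $\hat J$ to maximize $\hat\theta_J-\lambda_J$, and add $\gamma(\hat\theta_{\hat J}-\lambda_{\hat J})_+w_{\hat J}$ to $f_i$.

The final $F$ is our estimate $\hat\Phi$. To estimate $c_i$, find a smallest $J\in\mathcal J_i$ that supports a vector $x$ with
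$$\|x\|_1\le1,\qquad\|\hat\Phi'e_i-[\hat\Phi'\ I]x\|_2\le\tau, \tag{5}$$
and let $\hat c_i$ be such a vector (zero if there is none). Ties are broken by any fixed rule.

### 3.2 Theoretical Properties of the FPYW Estimator

Set $\nu=1$ if $p=2$. If $p=1$, set $\nu=2M\bar k+1$, where all candidates lie within bandwidth $\bar k$. The tuning parameters must satisfy
$$0<\gamma\le\sigma_+^{-1},\quad M\ge C_0\log T,\quad\lambda\ge C_0\sqrt{\nu/T},\quad C_0M^2\bar\kappa\Big(\nu\lambda^2+\frac{q+\log(NT)}T\Big)\le1. \tag{6}$$

If some candidate contains $S_i$, let $s_i$ be the smallest size of such a candidate. Let $\mathcal C_i$ consist of all $x$ with $\|x\|_1\le1$ that are supported on a candidate of size at most $s_i$. The *identification constant* of equation $i$ is
$$\phi_i=\inf_{x\in\mathcal C_i\setminus\{c_i\}}\frac{\|V(x-c_i)\|_2}{\|x-c_i\|_2}.$$
The set $\mathcal C_i$ is a finite union of $\ell_1$-balls in coordinate subspaces. Each ball either misses $c_i$ or has it in its relative interior, so the infimum is attained unless $\mathcal C_i=\{c_i\}$. Thus $\phi_i>0$ exactly when $c_i$ is the only solution of (2) in $\mathcal C_i$. We do not assume this.

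**Theorem 2.** *Define*
$$R_i=\min_{J\in\mathcal J_i}\big\{\|c_{i,J^c}\|_2^2+\lambda^2\kappa_i(J)\big\}.$$
*Under Assumptions 1–2 there are constants $C_0$ and $C$ such that (6) implies the following.*

*(a) With probability at least $1-2e^{-q}$,*
$$\|\hat\Phi-\Phi\|_F^2\le C\sum_iR_i.$$

*(b) With probability at least $1-(N+1)e^{-q}$,*
$$\max_i\|(\hat\Phi-\Phi)'e_i\|_2^2\le C\max_iR_i.$$
*Suppose also that each $S_i$ lies in a candidate and that $\tau^2\ge C_0\max_iR_i$. Then, on the same event and for all $i$,*
$$\hat c_i\in\mathcal C_i,\qquad\|V(\hat c_i-c_i)\|_2\le2\sigma_+\tau,\qquad\|\hat c_i-c_i\|_2\le2\sigma_+\tau/\phi_i.$$

Identification enters only the last inequality, and it does so one equation at a time. An unidentified equation harms neither the forecasts nor the estimates of other equations. Moreover, $\hat\Phi$ adapts to the sparsity of each row and does not need exact sparsity.

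**Corollary 1.** *Maintain Assumptions 1–2 and (6), with $M\asymp\log T$ and $\lambda\asymp\sqrt{\nu/T}$. Suppose each $S_i$ lies in a candidate, and let $s=\max_is_i\in[1,N]$.*

*(a) If $p=2$ and the lists are nested, then $\|\hat\Phi-\Phi\|_F^2\le CqNs/T$ with probability at least $1-2e^{-q}$.*

*(b) If $p=2$ and the lists are arbitrary, then $\|\hat\Phi-\Phi\|_F^2\le CNs\{q+\log(N/s)\}/T$ with the same probability.*

*(c) Let $p=1$, let $A$ and $B$ have bandwidth $k_0$ with $1\le k_0<\lfloor N/4\rfloor$, and let no $c_i$ vanish. Take as candidates all subsets of the band of size at most $s$. Choose $q=\lceil3\log N\rceil$ and $\tau^2$ a sufficiently large multiple of $\lambda^2s\log N$. With probability at least $1-1/N$, for all $\alpha\in[0,1]$,*
$$\sum_i\|V(\hat c_i-c_i)\|_2^2+\big(\min_i\phi_i\big)\bar\lambda P_\alpha(\hat c-c)\le C\bar\omega_\alpha^2\bar\lambda^2,\qquad\bar\lambda=k_0\sqrt{\frac{\log N\log T}T}. \tag{7}$$

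**Remark 1.** Inequality (7) is the counterpart of (3), with the population matrix $V$. Its prediction term involves no eigenvalue, and its estimation term involves only the first power of the identification constant. The rate is also faster. For polynomially decaying $\lambda$ and $k_0\ge2$, the probability bound of RW is informative only if
$$\lambda\gtrsim k_0(\log T)^2N^{2/d}T^{-1/2+1/(2d)}\qquad\text{or}\qquad\lambda\gtrsim k_0(\log T)^2(\log N)^{7/2}T^{-1/2},$$
under polynomial and exponential tails respectively. Our $\bar\lambda$ is of smaller order than both, although we assume only polynomial tails. For bounded $k_0$, condition (6) allows $\log N=T^a$ for any $a<1/2$.

The next result shows how far these bounds could be improved.

**Theorem 3.** *Let the innovations be i.i.d. Gaussian. In (a) and (b), let $A=0$, $\Sigma_\epsilon=I$, $N\ge64$ and $1\le s\le N/32$, and let $B$ range over matrices satisfying Assumption 1.*

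*(a) If $T\ge s^2\log(N/s)$, then for every estimator there is a $B$ with at most $s$ nonzero entries per row such that $\|\hat\Phi-\Phi\|_F^2\ge Ns\log(N/s)/(CT)$ with probability at least $1/2$.*

*(b) Fix $s$ diagonals within bandwidth $N/2$. If $T\ge s^2$, then for every estimator there is a $B$ supported on them such that $\|\hat\Phi-\Phi\|_F^2\ge Ns/(CT)$ with probability at least $1/2$.*

*(c) Take any model satisfying Assumptions 1–2 and any $x\in\mathcal C_i$ with $\|V(x-c_i)\|_2\le1/(C\sqrt T)$. Replacing $c_i$ by $x$ and adjusting $\Sigma_\epsilon$ gives a second stationary model. Every estimator of row $i$ errs by at least $\|x-c_i\|_2/2$, with probability at least $1/3$, under one of the two models.*

Corollary 1(b), and Corollary 1(a) for bands, are thus minimax in the stated ranges. Part (c) is a two-point bound in the spirit of Donoho and Liu (1991); the second model need not obey Assumption 1. For $p=2$ and $q\asymp\log N$, Theorem 2 resolves members of $\mathcal C_i$ at Yule–Walker distance $\sqrt{s\log N/T}$. No method resolves them at distance $1/(C\sqrt T)$.

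**Remark 2.** The running time is polynomial in $N$, $T$ and $\sum_i|\mathcal J_i|$, since (5) is convex for each $J$. It is therefore polynomial for nested lists, and for unstructured lists of bounded set size. For unstructured lists with unbounded $s$, the guarantees of Theorem 2(b) cannot be met in polynomial time unless NP = RP.

To see this, adapt the reduction of Natarajan (1995). Given an instance of exact cover by triples on $3s$ elements, create one unit per element, one per triple, and a target unit $i$. Set $b_{jl}=1/(4N)$ when triple $j$ contains element $l$, and $a_{ij}=1/(2s)$ on an exact cover. Let all other coefficients vanish, and let $D\epsilon_t$ consist of independent random signs. Row $i$ of $\Phi$ equals $1/(8sN)$ on every element, and $\Phi^2=0$. The data can therefore be simulated without knowing the cover. For polynomially large $T$, the guarantees force the at most $s$ nonzero entries of $\hat c_i$ to reach all $3s$ elements, so they form an exact cover.

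### 3.3 Unknown Diagonals

RW are motivated by coefficients that occupy a few diagonals in unknown positions. Their rates for the group penalty are nevertheless no better than those for the lasso (see their Remark 2). We obtain a gain by selecting the diagonals jointly across equations.

Let $\mathcal D$ range over all sets of $s$ diagonals of $A$ and $B$, excluding the main diagonal of $A$. Each $\mathcal D$ induces a support in every row. Run Step 1 on these supports, stack the $\hat\pi_{iJ}'$ as rows, and normalize to a matrix $W_{\mathcal D}$ of unit Frobenius norm. In Step 2, let $\hat\theta_{\mathcal D}$ be the $K$-median of $(y_t-Fy_{t-1})'W_{\mathcal D}y_{t-1}$, with $K=\lceil4q+s\log(4N)\rceil$. For the $\mathcal D$ with the largest $\hat\theta_{\mathcal D}$, add $\gamma(\hat\theta_{\mathcal D})_+W_{\mathcal D}$ to $F$.

**Theorem 4.** *Let Assumptions 1–2 hold with $p=2$, and let $\|\mathbb E(\epsilon_t\epsilon_t'\mid\mathcal F_{t-1})\|_2$ be bounded by a constant. Suppose $A$ and $B$ together occupy at most $s$ diagonals. If $0<\gamma\le\sigma_+^{-1}$, $M\ge C_0\log T$ and $T\ge C_0M^2s(q+\log N)(q+\log(NT))$, then with probability at least $1-2e^{-q}$,*
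$$\|\hat\Phi-\Phi\|_F^2\le CqNs/T.$$

By Theorem 3(b), this rate could not be improved even if the positions of the diagonals were known.

## 4 Application to Spatial Grids

It remains to show that $\phi_i$ is positive in models of interest. Part (a) below concerns the nearest-neighbour structure of Design B in RW.

**Theorem 5.** *Let Assumptions 1–2 hold and let $S_i\in\mathcal J_i$, the lists being otherwise arbitrary.*

*(a) On an $m\times m$ grid, let $a_{il}=a$ for horizontal and vertical neighbours, $a_{il}=0$ otherwise, and $B=bI$. Here $a,b\ne0$ are fixed and $4|a|+|b|<1$. Then $\phi_i$ is bounded away from zero, uniformly over $m\ge10$ and all units $i$.*

*(b) Fix $s$ diagonals of $A$ and $B$ within bandwidth $k_0$, including the main diagonal of $B$. For Lebesgue-almost every choice of their entries, $\phi_i>0$ whenever $2sk_0<i\le N-2sk_0$.*

Consider the grid in (a) with $p=2$, $q=\lceil3\log N\rceil$, and all sets of size at most five as candidates. Theorems 2 and 5 give
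$$\max_i\|\hat c_i-c_i\|_2\le C\sqrt{\log N/T}$$
with probability at least $1-1/N$, once $T\ge C(\log T)^2\log N\log(NT)$. The constants now depend on $a$ and $b$. Since $\hat c_i$ has at most $|S_i|$ nonzero entries, the whole neighbour graph is then recovered exactly, without knowledge of how the units are ordered. In contrast, if $4|a|+2|b|\le1$, then $\sum_k\max_i|\Phi_{i,i+k}|\le|b|/(1-4|a|)\le1/2$ under row-wise numbering. Theorem 1(b) then applies to SPLASH for every $\alpha$.

The boundary exclusion in (b) cannot be dropped altogether. If $A$ and $B$ fill a band and $2\le i\le k_0+1$, adding a small multiple of equation 1 to equation $i$ and renormalizing preserves the support. Hence $\phi_i=0$. Even the basic banded model thus contains unidentified equations, and Theorem 2(a) covers it nonetheless.

## 5 Conclusion

Stability alone allows a sparse spatio-temporal autoregression to be forecast at the minimax rate. Identification is needed only to recover an individual equation, and it holds uniformly on nearest-neighbour grids. Our results are theoretical. The tuning constants in (6) are not explicit, and we have not examined numerical performance. Data-driven tuning and the boundary case $d=4$ remain open.

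## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113, 301–413.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics* 34, 559–583.

Davidson, J. (1994). *Stochastic Limit Theory*. Oxford University Press.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Dou, B., Parrella, M. L. and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics* 194, 369–382.

Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions. *Journal of Econometrics* 208, 211–230.

Gautier, E. and Rose, C. (2011, later revised). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454. Earlier versions by E. Gautier and A. B. Tsybakov.

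Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* 103, 889–903.

Ma, Y., Guo, S. and Wang, H. (2023). Sparse spatio-temporal autoregressions by profiling and bagging. *Journal of Econometrics* 232, 132–147.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24, 227–234.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Reuvers, H. and Wijler, E. (2021). Sparse generalized Yule–Walker estimation for large spatio-temporal autoregressions with an application to NO₂ satellite data. arXiv:2108.02864. A journal version appeared in the *Journal of Econometrics* in 2024.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Annals of Statistics* 51, 846–877.

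Wold, H. (1965). A fix-point theorem with econometric background. *Arkiv för Matematik* 6, 209–240.

Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.

## Appendix A: Lemmas

Write $z_t=(y_t',y_{t-1}')'$ and $U_t=z_tz_t'-\mathbb Ez_tz_t'$.

**Lemma 1.** *(a) For fixed $u$ and $v$, any average of $\ell$ consecutive values of $(u'z_t)(v'z_t)$ has variance at most $C\|u\|_p^2\|v\|_p^2/\ell$.*

*(b) There are an integer $1\le\ell_0\le C(q+\log(NT))$ and decreasing events $\Omega_t\in\mathcal F_t$, $0\le t\le T$, with $\mathbb P(\Omega_T)\ge1-e^{-q}$ and the following property. On $\Omega_{t_0}$,*
$$|\mathbb E(Z\mid\mathcal F_{t_0})-\mathbb EZ|\le(4N^2T)^{-1}$$
*whenever $Z$ is an entry of $U_t$ times an entry of $U_{t'}$, with $t_0+\ell_0\le t,t'\le T$.*

*Proof.* As in the supplement of RW, we combine truncation with Theorem 14.2 of Davidson (1994). That theorem gives, for $1\le a\le b$ and $Z$ measurable with respect to the innovations from date $t_0+j$ onward,
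$$\|\mathbb E(Z\mid\mathcal F_{t_0})-\mathbb EZ\|_{L^a}\le6\alpha_j^{1/a-1/b}\|Z\|_{L^b}.$$

Let $z_t^{(k)}$ keep only $\epsilon_t,\dots,\epsilon_{t-k}$ in the moving average representation of $z_t$. Since $\|(\Phi^jD)'\|_p\le C\rho^j$, Assumption 2(b) yields
$$\|u'z_t\|_{L^d}+\|u'z_t^{(k)}\|_{L^d}\le C\|u\|_p,\qquad\|u'(z_t-z_t^{(k)})\|_{L^d}\le C\rho^k\|u\|_p.$$
Let $Z$ be a product of $r\in\{2,4\}$ forms $u_l'z_{t_l}$, with $\|u_l\|_p\le1$ and $t_l\ge t_0+j$. Truncate each factor at $k=\lfloor j/2\rfloor$. By Hölder's inequality, the truncated product is bounded in $L^{d/r}$ and lies within $C\rho^k$ of $Z$ in that norm. Davidson's inequality then gives
$$\|\mathbb E(Z\mid\mathcal F_{t_0})-\mathbb EZ\|_{L^{4/r}}\le Ce^{-j/C}. \tag{8}$$

For $r=2$, (8) and the Cauchy–Schwarz inequality bound the lag-$j$ covariance in (a) by $Ce^{-j/C}\|u\|_p^2\|v\|_p^2$. Summing proves (a).

Each $Z$ in (b) is a linear combination, with bounded coefficients, of a constant and three products covered by (8). Let $\Omega_t$ be the event that the inequalities in (b) hold for all $t_0\le t$. There are at most $CT^3N^4$ inequalities. By Markov's inequality, each fails with probability at most $CN^2Te^{-\ell_0/C}$. A suitable choice of $\ell_0$ finishes the proof. ∎

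The next lemma allows weights computed from earlier data. Strong mixing provides no coupling that would let us treat such weights as independent.

**Lemma 2.** *Consider the segment $t_0+1,\dots,t_0+n\le T$, and let $K\ge4q$ and $\ell=\lfloor n/(2K)\rfloor\ge\ell_0$. Let the matrix $Q$ and the number $\upsilon\ge\|Q\|_F$ be $\mathcal F_{t_0}$-measurable. Suppose that, with $Q$ held fixed, every average of $\ell$ consecutive values of $z_t'Qz_t$ has variance at most $\upsilon^2/\ell$. Let $\hat\theta$ be the $K$-median of $z_t'Qz_t$, and let $\theta=\operatorname{tr}(Q\,\mathbb Ez_tz_t')$. Then, for any $\mathcal F_{t_0}$-measurable $x\ge45\upsilon\sqrt{K/n}$,*
$$\mathbb E\big[(|\hat\theta-\theta|-x)_+^{2q}\,1_{\Omega_{t_0+n}}\mid\mathcal F_{t_0}\big]\le x^{2q}e^{-2K}.$$

*Proof.* Let $Z_k$ be the $k$th average minus $\theta$, and put $t_k=t_0+2k\ell$. Expand $Z_k^2$ in products of entries of the $U_t$. On $\Omega_{t_{k-1}}$, Lemma 1(b) gives
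$$\mathbb E(Z_k^2\mid\mathcal F_{t_{k-1}})\le\frac{\upsilon^2}\ell+\frac{(\sum_{a,b}|Q_{ab}|)^2}{4N^2T}\le\frac{2\upsilon^2}\ell\le\frac{8\upsilon^2K}n.$$
Fix $u\ge1$. The event $\{|Z_k|>ux\}\cap\Omega_{t_{k-1}}$ belongs to $\mathcal F_{t_k}$. By Chebyshev's inequality, its probability given $\mathcal F_{t_{k-1}}$ is at most $(2e^2u)^{-2}$.

If $|\hat\theta-\theta|>ux$ on $\Omega_{t_0+n}$, then at least $K/2$ of these events occur. Successive conditioning and a union over at most $2^K$ index sets bound the conditional probability of this by $(e^2u)^{-K}$. The expectation is therefore at most
$$x^{2q}e^{-2K}\int_1^\infty2q\,u^{2q-1-K}\,du\le x^{2q}e^{-2K}.\qquad∎$$

For any matrix $F$, put $\Delta_i=\Phi'e_i-f_i$, $\|x\|_\Sigma^2=x'\Sigma_0x$ and $\mathcal E_i=\|\Delta_i\|_\Sigma^2$. With $F$ and $w$ held fixed, (4) has mean $\theta_i(w)=w'\Sigma_0\Delta_i$. Let $\pi_{iJ}$ be the Euclidean projection of $\Sigma_0\Delta_i$ onto $L_{iJ}$. This is the vector that $\hat\pi_{iJ}$ estimates.

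**Lemma 3.** *For all $F$, $i$ and $J$,*
$$\|\pi_{iJ}\|_2^2\ge\sigma_-\Big(\mathcal E_i-\sum_l|a_{il}|\mathcal E_l-\frac{2\sigma_+}{1-\delta}\|c_{i,J^c}\|_2^2\Big).$$

*Proof.* Let $x$ be the projection of $\Delta_i$ onto $L_{iJ}$ in the norm $\|\cdot\|_\Sigma$. Then
$$\|x\|_\Sigma^2=x'\Sigma_0\Delta_i=x'\pi_{iJ}\le\sigma_-^{-1/2}\|x\|_\Sigma\|\pi_{iJ}\|_2.$$
Hence $\|\pi_{iJ}\|_2^2\ge\sigma_-\|x\|_\Sigma^2=\sigma_-(\mathcal E_i-\|\Delta_i-x\|_\Sigma^2)$.

The vector $x_0=[F'\ I]c_{i,J}-f_i$ lies in $L_{iJ}$, so $\|\Delta_i-x\|_\Sigma\le\|\Delta_i-x_0\|_\Sigma$. By (2),
$$\Delta_i-x_0=\sum_{l\in J,\ l\le N}a_{il}\Delta_l+[\Phi'\ I]c_{i,J^c}.$$
Apply convexity of $\|\cdot\|_\Sigma^2$ with the weights $|a_{il}|$ and $1-\delta$, whose sum is at most one. The claim follows because $\|[\Phi'\ I]\|_2^2\le2$. ∎

**Lemma 4.** *Let $x=(\tilde a',\tilde b')'$ satisfy $\|x\|_1\le1$ and $\tilde a_i=0$. Put $v=D'(e_i-\tilde a)$ and $r=\tilde b-B'v$. Then*
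$$V(x-c_i)=\Sigma_0r,\qquad|v_i|\ge(1-\delta)/2,\qquad\|x-c_i\|_2\le C(\|r\|_2+\|v-v_ie_i\|_2).$$

*Proof.* The identity follows from (2).

The vector $u=De_i$ solves $u=e_i+Au$. Thus $|u_l|\le\delta\|u\|_\infty$ for $l\ne i$, which forces $\|u\|_\infty=|u_i|$. The $i$th equation then gives $|u_i|\ge1/2$. Therefore $|v_i|=|u_i-\tilde a'u|\ge(1-\delta)/2$.

The $i$th coordinate of $(I-A)'v=e_i-\tilde a$ reads $v_i-1=\sum_{l\ne i}a_{li}v_l$. Hence $\|v-e_i\|_2\le2\|v-v_ie_i\|_2$. The two halves of $x-c_i$ are $-(I-A)'(v-e_i)$ and $r+B'(v-e_i)$, which gives the last bound. ∎

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** (a) The vector $x=c_i-(e_i',0')'$ is nonzero and has at most $4k_0+2\le N$ nonzero entries. By (2), $Vx=0$.

(b) Put $\varepsilon'=\varepsilon+\delta^{N/(4k_0)}$, and let $\Psi$ be $\Phi$ cut to bandwidth $\lfloor N/4\rfloor-k_0$. In $\Phi=\sum_jA^jB$, the $j$th term has bandwidth $(j+1)k_0$. Hence $\|\Phi-\Psi\|_\vdash\le C\delta^{N/(4k_0)}$, and $\Xi=\tilde\Sigma_1-\Psi\tilde\Sigma_0$ satisfies $\|\Xi\|_2\le C\varepsilon'$.

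Let $X$ be a piece of $\tilde A$ within bandwidth $k_0$: one entry if $\alpha=1$, and one group otherwise. The pairs $(\tilde A-uX,\tilde B+uX\Psi)$ are admissible for $0\le u\le1$. Their residual is $\tilde R+uX\Xi$, where $\tilde R=\tilde\Sigma_1-\tilde A\tilde\Sigma_1-\tilde B\tilde\Sigma_0$. Optimality at $u=0$ and the triangle inequality give
$$\lambda\{P_\alpha(X)-P_\alpha(X\Psi)\}\le2\operatorname{tr}(\tilde R'X\Xi). \tag{9}$$
At the true coefficients, each row of the residual has Euclidean norm at most $2\varepsilon$.

Let $\alpha=1$ and $X=\tilde a_{il}e_ie_l'$. The problem separates by rows, so comparison with $c_i$ gives $\|\tilde R'e_i\|_2^2\le4\varepsilon^2+\lambda\le5\lambda$. Then (9) yields
$$(1-\rho)\lambda|\tilde a_{il}|\le C\sqrt\lambda\,\varepsilon'|\tilde a_{il}|.$$
The condition on $\lambda$ forces $\tilde a_{il}=0$.

Let $\alpha<1$, and split $X$ into its two diagonals $X_+$ and $X_-$. A product of two single-diagonal matrices occupies a single diagonal, and every group has at most $2N$ entries. Hence
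$$P_0(X\Psi)\le\tfrac12\sqrt{2N}\,(\|X_+\|_F+\|X_-\|_F)\le\sqrt N\|X\|_F.$$
Also $P_0(X)\ge\sqrt{3N/2}\,\|X\|_F$ and $P_1(X\Psi)\le P_1(X)$. The left side of (9) is thus at least $\lambda(1-\alpha)\sqrt N\|X\|_F/5$.

Next, $P_1(c)\le N$ and $P_0(c)\le N\sqrt{2|\mathcal G_S|}$. Comparison with $c$ therefore gives $\|\tilde R\|_F^2\le CN\lambda$. The right side of (9) is at most $C\sqrt{N\lambda}\,\varepsilon'\|X\|_F$, and again $X=0$. ∎

**Proof of Theorem 2.** Fix a round $j$ and a unit $i$. Let $J_*$ attain the minimum in $R_i$. Write $\pi=\pi_{iJ_*}$ and $\hat\pi=\hat\pi_{iJ_*}$, and define
$$h=(\hat\theta_{\hat J}-\lambda_{\hat J})_+,\qquad\zeta=\|\hat\pi-\pi\|_2,\qquad\xi=\max_J\big(|\hat\theta_J-\theta_i(w_J)|-\lambda_J\big)_+.$$

*(i) Progress in one round.* If $h>0$, then $\theta_i(w_{\hat J})\ge h-\xi$. Since $\gamma\sigma_+\le1$, the updated error satisfies
$$\mathcal E_i^+\le\mathcal E_i-2\gamma h(h-\xi)+\gamma h^2\le\mathcal E_i-\tfrac\gamma2h^2+2\gamma\xi^2.$$
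This also holds if $h=0$. Next,
$$\theta_i(w_{J_*})=w_{J_*}'\pi\ge\|\hat\pi\|_2-\zeta\ge\|\pi\|_2-2\zeta.$$
The choice of $\hat J$ gives $h\ge\|\pi\|_2-(2\zeta+2\lambda_{J_*}+\xi)$, and so $h^2\ge\frac12\|\pi\|_2^2-(2\zeta+2\lambda_{J_*}+\xi)^2$. With $\eta=\gamma\sigma_-/4\le1/4$, Lemma 3 now yields
$$\mathcal E_i^+\le(1-\eta)\mathcal E_i+\eta\sum_l|a_{il}|\mathcal E_l+C\big(\|c_{i,J_*^c}\|_2^2+\zeta^2+\lambda_{J_*}^2+\xi^2\big). \tag{10}$$

*(ii) The stochastic terms.* If $p=1$, each round enlarges the bandwidth of $F$ by at most $\bar k$. Every vector in $L_{iJ}$, including $f_i$, then has at most $\nu$ nonzero entries. Since $\|\Phi'e_i\|_1\le1$, we have for either value of $p$
$$\|w\|_p\le\sqrt\nu\,\|w\|_2\quad(w\in L_{iJ}),\qquad\|f_i\|_p\le1+\sqrt\nu\,\|\Delta_i\|_2. \tag{11}$$

The series (4) equals $z_t'Qz_t$ with $Q=(e_i',-f_i')'(0',w')$. In both steps, $Q$ is known when the segment starts. By Lemma 1(a), we may take $\upsilon=C\sqrt\nu(1+\|f_i\|_p)$ in Lemma 2.

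Put $\omega=\lambda j(1+\|f_i\|_p)$, so that $\lambda_J=\omega\sqrt{K_J}$. We have $n_j\ge T/(8j^2)$, and every number of blocks lies between $4q$ and $5\bar\kappa$. For large $C_0$, (6) therefore ensures both $\ell\ge\ell_0$ and $\omega\ge45\upsilon/\sqrt{n_j}$.

Let the round occupy the dates $t_0+1,\dots,t_1$. Write $[Y]_q=\mathbb E(|Y|^q1_{\Omega_{t_1}}\mid\mathcal F_{t_0})^{1/q}$. By Lemma 2, each of the at most $|J_*|+1$ coordinates $Y$ of $\hat\pi-\pi$ in the chosen basis satisfies $[Y]_{2q}\le2\omega\sqrt{4q}$. Hence $[\zeta^2]_q\le16\omega^2\kappa_i(J_*)$. Applying Lemma 2 to the second segment, and using $K^qe^{-K}\le q^q$,
$$[\xi^2]_q^q\le\sum_J\omega^{2q}K_J^qe^{-2K_J}\le(\omega^2q)^q.$$
Finally, $\lambda_{J_*}^2\le5\omega^2\kappa_i(J_*)$. Together with (11), these bounds give
$$[\zeta^2+\lambda_{J_*}^2+\xi^2]_q\le Cj^2\lambda^2\kappa_i(J_*)(1+\nu\mathcal E_i). \tag{12}$$

*(iii) Contraction.* Let $\psi_i^{(j)}=\|\mathcal E_i^+1_{\Omega_{t_1}}\|_{L^q}$ for round $j$. Let $\psi_i^{(M+1)}\le\sigma_+$ be the initial error. The last condition in (6) makes the coefficient of $\mathcal E_i$ in (12) as small as we please. Since $\Omega_{t_1}\subseteq\Omega_{t_0}\in\mathcal F_{t_0}$, Minkowski's inequality turns (10) and (12) into the entrywise bound
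$$\psi^{(j)}\le H\psi^{(j+1)}+Cj^2R,\qquad H=\Big(1-\eta+\frac{\eta(1-\delta)}2\Big)I+\eta\,(|a_{il}|)_{i,l},$$
where $R=(R_1,\dots,R_N)'$. Assumption 1 gives $\|H\|_\vdash\le\varrho:=1-\eta(1-\delta)/2<1$. For large $C_0$ we have $\varrho^M\le1/T\le R_i$ for all $i$. Since $\sum_jj^2\varrho^{j-1}<\infty$, iteration yields
$$\|\psi^{(1)}\|_1\le C\|R\|_1,\qquad\|\psi^{(1)}\|_\infty\le C\|R\|_\infty,$$
with $C$ independent of $C_0$.

A random variable exceeds $e$ times its $L^q$-norm with probability at most $e^{-q}$. Apply this on $\Omega_T$ to the sum of the final errors for (a), and to each final error for the first claim in (b).

*(iv) The coefficients.* On the event in (b), every row of $\hat\Phi-\Phi$ has norm at most $\tau/2$ if $C_0$ is large. For $\|x\|_1\le1$, replacing $\hat\Phi$ by $\Phi$ then changes the norm in (5) by at most $\tau$. By (2), $c_i$ is feasible, so $\hat c_i\in\mathcal C_i$. By the same comparison, $\|[\Phi'\ I](\hat c_i-c_i)\|_2\le2\tau$. Multiply by $\Sigma_0$ and use the definition of $\phi_i$. ∎

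**Proof of Corollary 1.** A nested list has at most one member of each size, which gives (a). Any list has at most $(2eN/s)^s$ members of a given size up to $s$, which gives (b).

In (c), $R_i\le C\lambda^2s\log N$, $\tau^2\le C\bar\lambda^2s/k_0$ and $s\le5k_0$. Write $\phi=\min_i\phi_i$. Theorem 2(b) gives
$$\sum_i\|V(\hat c_i-c_i)\|_2^2\le CN\bar\lambda^2,\qquad\phi\|\hat c-c\|_2\le C\sqrt N\,\tau.$$
The vector $\hat c-c$ has at most $2|S|$ nonzero entries, lying in groups of total size at most $5k_0N$. By the Cauchy–Schwarz inequality and $|S|\ge N$,
$$\phi P_\alpha(\hat c-c)\le C\big\{(1-\alpha)\sqrt{k_0N}+\sqrt{|S|}\big\}\sqrt N\,\tau\le C\bar\lambda\big\{(1-\alpha)N\sqrt s+|S|\big\}.$$

Now $\sum_{g\in\mathcal G_S}\sqrt{|g|}\ge\sqrt{|S|}$, so $\bar\omega_\alpha\ge\sqrt{|S|}/2\ge\sqrt N/2$. There are at least $s/2$ nonzero groups, each of size at least $N$, so also $\bar\omega_\alpha\ge(1-\alpha)s\sqrt N/2$. Thus $4\bar\omega_\alpha^2\ge\max\{|S|,(1-\alpha)Ns\}$, and (7) follows. ∎

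**Proof of Theorem 3.** We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). If $L\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log L$ from a common law, then every test among them errs with probability at least $1/2$ under one of them.

For $A=0$ and $\Sigma_\epsilon=I$ we have $\Phi=B$ and $\Sigma_0=I+B\Sigma_0B'$. The divergence of the sample from Gaussian white noise is
$$\tfrac{T+1}2\operatorname{tr}(B\Sigma_0B')-\tfrac12\log\det\Sigma_0\le CT\|B\|_F^2.$$

(a) Let $m=\lfloor N/s\rfloor\ge32$ and $n=s^2m$. Let $B$ be $\beta$ times an $s\times s$ array of $m\times m$ permutation matrices, padded with zeros. There are at least $(m/e)^n$ such matrices, each described by $n$ choices of a column. At most $2^nm^{n/4}$ of them differ from a given one in at most $n/4$ choices. Greedy selection gives at least $(m^{3/4}/(2e))^n\ge m^{n/4}$ matrices with pairwise squared distances at least $n\beta^2/2$. Take $\beta^2$ to be a small multiple of $(\log m)/T$. Then $\|B\|_\vdash=s\beta$ satisfies Assumption 1, and Fano's inequality applies.

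(b) The diagonals contain $n\ge Ns/2\ge32$ positions. The Varshamov–Gilbert bound gives at least $2^{n/8}$ sign patterns at pairwise Hamming distance at least $n/8$. Use entries $\pm\beta$, with $\beta^2$ a small multiple of $1/T$, and argue as in (a).

(c) Use the notation of Lemma 4, and let $\tilde A,\tilde B$ be the modified matrices. The matrix $\Gamma=(I-\tilde A)D$ is the identity with row $i$ replaced by $v'$, so it is invertible. Give the second model the innovations $\Gamma\epsilon_t$. Its reduced-form innovations are again $D\epsilon_t$, and its transition matrix is
$$\tilde\Phi=\Phi+(I-\tilde A)^{-1}e_ir'=\Phi+De_ir'/v_i.$$
Thus $\|\tilde\Phi-\Phi\|_F\le C\|r\|_2$. In particular $\|\tilde\Phi\|_2\le(1+\rho)/2$ when the constant in the statement is large. Subtracting the two Lyapunov equations shows that the stationary covariance matrices differ by at most $C\|r\|_2$ in Frobenius norm.

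The initial law and each transition therefore contribute at most $C\|r\|_2^2$ to the divergence. By Pinsker's inequality, the two sample laws are within total variation distance $1/3$. Every test between them then errs with probability at least $1/3$ under one of them. ∎

**Proof of Theorem 4.** Let $\mathcal E=\sum_i\mathcal E_i$, and let $\mathcal D_*$ contain the true diagonals. Let $\zeta$ be the Frobenius error of the stacked $\hat\pi_{iJ}$ for $\mathcal D_*$. Let $\xi$ be the largest estimation error among the $\hat\theta_{\mathcal D}$. Repeat part (i) of the proof of Theorem 2 with the Frobenius inner product and zero thresholds. Summing Lemma 3 over $i$ and using $\|A\|_1\le\delta$ gives
$$\mathcal E^+\le\{1-\eta(1-\delta)\}\mathcal E+C(\zeta^2+\xi^2).$$
The sample size condition ensures $\ell\ge\ell_0$ in both steps. Applying Lemma 2 coordinatewise, as before, gives $[\zeta^2]_q\le Cqs(N+\mathcal E)/n_j$.

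Now fix $F$ and a matrix $W$ with rows $w_i'$ and $\|W\|_F\le1$. Then
$$(y_t-Fy_{t-1})'Wy_{t-1}=(D\epsilon_t)'Wy_{t-1}+\sum_i(\Delta_i'y_{t-1})(w_i'y_{t-1}).$$
The first term is a martingale difference. Its variance is at most $C$ by the conditional covariance bound. By Lemma 1(a), an average of $\ell$ values of the second term has standard deviation at most
$$C\ell^{-1/2}\sum_i\|\Delta_i\|_2\|w_i\|_2\le C\sqrt{\mathcal E/\ell}.$$
The matrix of this quadratic form has Frobenius norm at most $1+\|F\|_2\le2+C\sqrt{\mathcal E}$. Lemma 2 thus applies with $\upsilon^2=C(1+\mathcal E)$. There are at most $(4N)^s\le e^K$ candidates, so $[\xi^2]_q\le CK(1+\mathcal E)/n_j$.

We have $K\le CqsN$, and $(qs+K)/n_j$ is small when $C_0$ is large. Hence $\psi^{(j)}=\|\mathcal E^+1_{\Omega_{t_1}}\|_{L^q}$ satisfies
$$\psi^{(j)}\le\varrho\,\psi^{(j+1)}+Cj^2qNs/T,\qquad\psi^{(M+1)}\le\sigma_+N.$$
Conclude as in part (iii) of the proof of Theorem 2. ∎

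**Proof of Theorem 5.** We first show that $c_i$ is the only solution of (2) in $\mathcal C_i$. Let $x$ be a solution. By Lemma 4,
$$e_i-\tilde a=(I-A)'v,\qquad\tilde b=B'v,\qquad v_i\ne0. \tag{13}$$
By the same lemma, it suffices to show that the support $\mathcal R$ of $v$ is $\{i\}$.

(a) Let $\mathcal X\ni i$ be the support of $(I-A)'v$, and let $n_i\in\{2,3,4\}$ be the number of neighbours of $i$. Since $\tilde b=bv$, sparsity of $x$ means
$$|\mathcal R|+|\mathcal X|\le n_i+2. \tag{14}$$
Link points of $\mathcal R$ at grid distance at most two. Different components contribute disjoint parts of $\mathcal X$. If the component of $i$ is $\{i\}$, it already exhausts (14), and we are done. Otherwise, restrict $v$ to that component, which gives another solution in $\mathcal C_i$. We may thus assume that $\mathcal R$ is one component with between two and five points.

Then $\mathcal R$ spans at most nine rows and nine columns. After reflections, it avoids the top row and the rightmost column of the grid. The point above each topmost element of $\mathcal R$ lies in $\mathcal X\setminus\mathcal R$. So does the point to the right of each rightmost element. Hence $|\mathcal X|\ge3$ and $|\mathcal R|\le3$.

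Suppose $\mathcal R=\{i,l\}$, so that $|\mathcal X|\le n_i$. If $i$ and $l$ are adjacent, they share no neighbour, and $|\mathcal X|\ge1+(n_i-1)+(n_l-1)>n_i$, a contradiction. If they are not adjacent, then $v_i=1$, and $|\mathcal X|\le n_i$ requires cancellation at a common neighbour. This forces $v_l=-1$. Then $\tilde a_l=1$ and $\|x\|_1>1$, again a contradiction.

Suppose $|\mathcal R|=3$. Then $n_i=4$, and $\mathcal X$ consists of $i$, one point above $\mathcal R$ and one point to its right. For $l\in\mathcal R\setminus\{i\}$, the entry $v_l$ is $a$ times a sum of at most two nonzero entries of $v$. Hence $|v_l|<\|v\|_\infty/2=|v_i|/2$. No cancellation can then occur at a neighbour of $i$ outside $\mathcal R$. The left and lower neighbours of $i$ are not in $\mathcal X$, so both lie in $\mathcal R$. But now $\mathcal R$ has two topmost points, and $|\mathcal X|\ge4$. This contradiction proves uniqueness.

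For uniformity, suppose that $\|r\|_2/\|x-c_i\|_2\to0$ along a sequence of grids, units and vectors $x\in\mathcal C_i\setminus\{c_i\}$. Then $\|r\|_2\to0$. Place $i$ at the origin. Along a subsequence, the grids converge locally to a possibly unbounded rectangle with sides of at least ten points, and the bounded vectors $x$ and $v$ converge pointwise. The limits satisfy (13), (14) and $\|x\|_1\le1$. The argument above applies on that rectangle, so the limit of $x$ is $c_i$.

As $x$ has at most $|S_i|$ nonzero entries, its support is eventually $S_i$. Then $\tilde b$ is supported on $\{i\}$, and $\|v-v_ie_i\|_2\le\|r\|_2/|b|$. Lemma 4 gives $\|x-c_i\|_2\le C\|r\|_2/|b|$, a contradiction. Since $\|V(x-c_i)\|_2\ge\sigma_-\|r\|_2$, part (a) follows.

(b) Almost surely all entries on the chosen diagonals are nonzero, so $|S_i|=s$. Let $Y=[I-A\ \ B]$, and let $\mathcal N(\mathcal R)$ be the set of columns in which the rows $\mathcal R$ of $Y$ have a nonzero entry. We claim that, almost surely, no $v$ with support $\mathcal R$ makes $v'Y$ vanish on $|\mathcal R|$ columns of $\mathcal N(\mathcal R)$.

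This property is invariant under rescaling rows, so we may treat the diagonal of $I-A$ as free too. Fix $\mathcal R$ and the columns, and normalize one entry of $v$ to one. Each of the $|\mathcal R|$ equations expresses one entry of its column as a smooth function of $v$ and the other entries of that column. Since $v$ has only $|\mathcal R|-1$ free coordinates, the exceptional matrices lie in a smooth image of a set of lower dimension. They form a null set, and a finite union proves the claim.

By (13), $v'Y$ has at most $s+1$ nonzero entries. The claim gives
$$|\mathcal N(\mathcal R)|-|\mathcal R|\le s. \tag{15}$$
The two main diagonals give $|\mathcal N(\mathcal R)|\ge2|\mathcal R|$, so $|\mathcal R|\le s$.

Link elements of $\mathcal R$ at distance at most $2k_0$, and let $\mathcal R_0$ be the component of $i$. By the restriction on $i$, every row in $\mathcal R_0$ meets all the chosen diagonals. Nonempty finite sets of integers satisfy $|P+Q|\ge|P|+|Q|-1$. Applying this to both halves of $Y$ gives $|\mathcal N(\mathcal R_0)|\ge s+1+2(|\mathcal R_0|-1)$. Each other element of $\mathcal R$ adds two new columns through the main diagonals. Thus $|\mathcal N(\mathcal R)|\ge s-1+2|\mathcal R|$, and (15) forces $\mathcal R=\{i\}$. ∎
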